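\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\vars}{\mathrm{vars}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Communication Steps with Arbitrary Messages:\\
Query Plans Are Optimal at Small Load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many rounds $p$ servers need to compute a fixed connected
conjunctive query $q$ on a matching database with $n$ tuples per relation. The
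input starts partitioned among the servers, and a server may receive
$O(n\log n/p^{1-\eps})$ bits per round. Beame, Koutris and Suciu proved
multi-round lower bounds for \emph{tuple-based} algorithms that are within one
round of optimal for tree-like queries. We allow arbitrary messages in every
round and determine the number of rounds exactly, for every $q$ and every
$\eps\in[0,1)$, provided that the load is small:
$\log^2 n\le n/p^{1-\eps}\le n^{\alpha}$ for an explicit
$\alpha=\alpha(q,\eps)>0$. The answer is the least depth of a plan of HyperCube
joins. The result follows from a tradeoff: $r$ rounds with load $L$ require
$\widetilde\Omega((n/L^{r+1})^{\tau_r(q)})$ servers, where $\tau_r(q)$ is the
exponent of the best plan of depth $r$. Some restriction on the load is
necessary. When $p\log p\le\log n$, we give an algorithm for a chain query that
uses fewer rounds than every plan.
\end{abstract}

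\section{Introduction}
\label{sec:intro}

A cluster evaluates a join query by alternating between local work and global
exchanges of data. Each exchange makes all servers wait for one another, so a
system should use few of them. It can save exchanges by sending each tuple to
more servers, at the price of more traffic. Query optimizers resolve this
conflict by choosing a \emph{query plan}: a tree of multiway joins, one level of
which is executed per round. A server, however, can do much more than forward
tuples. It can send sketches and codes, or convey information through its choice
of recipients. This paper asks whether any of this saves a round.

\paragraph{Lower bounds for tuple-based algorithms}

Beame, Koutris and Suciu~\cite{BKS13,BKS16} formalized the setting as the
Massively Parallel Communication (MPC) model. An input of $N$ bits is spread
over $p$ servers. The \emph{load}, which is the number of bits a server may
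receive in a round, is $O(N/p^{1-\eps})$ for a \emph{space exponent} $\eps$.
They showed that a connected query $q$ can be computed in one round on matching
databases exactly when its fractional vertex covering number $\tau^*(q)$ is at
most $1/(1-\eps)$. The upper bound is the HyperCube algorithm, based on the
shares of Afrati and Ullman~\cite{AU10}. The lower bound allows arbitrary
messages.

For several rounds, they proved that a tree-like query needs
$\lceil\log_{k_\eps}\diam(q)\rceil$ rounds, where
$k_\eps=2\lfloor 1/(1-\eps)\rfloor$, and that one more round suffices. This
lower bound applies only to \emph{tuple-based} algorithms. After the first
round, such an algorithm sends nothing but answers to connected subqueries, and
the information it may use to route them is restricted. Later work on joins has
studied the optimal load on skewed data~\cite{KBS16,Hu21,FFK26}. Its multi-round
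lower bounds treat all constant numbers of rounds alike.

\paragraph{Towards arbitrary messages}

Roughgarden, Vassilvitskii and Wang~\cite{RVW18} showed that a function computed
in $r$ rounds with load $L$ has degree at most $L^r$. This gives unconditional
bounds of order $\log_L n$ for graph connectivity, which Charikar, Ma and
Tan~\cite{CMT20} extended to promise problems. These arguments need an output
that depends on much of the input, whereas membership of a tuple in the answer
to a fixed query depends on constantly many input tuples. Stronger bounds for
graph problems are usually conditional on the conjectured hardness of
distinguishing one cycle from two (see, e.g.,~\cite{GKU19}). There is a reason
for this: a bound of $\omega(\log_L n)$ rounds against polynomially many
servers, for any problem in $\mathsf P$, would separate $\mathsf{NC}^1$ from
$\mathsf P$~\cite{RVW18}. We therefore work with loads for which $\log_L n$
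exceeds the number of rounds by a sufficient constant factor, and we look for
exact answers.

\paragraph{Our model and results}

Throughout, queries are full, connected, and free of self-joins. Let $\tau_r(q)$
be the least $t$ such that $q$ has a plan of depth $r$ in which every operator
has covering number at most $t$ (Definition~\ref{def:tau}). Thus
$\tau_1=\tau^*$. The best plan for space exponent $\eps$ has depth
\[
 R_\eps(q)=\min\{r\ge1 : \tau_r(q)\le 1/(1-\eps)\}.
\]
Our main result is that, at small load, no algorithm is faster.

\begin{theorem}
\label{th:rounds}
For every connected conjunctive query $q$ and every $\eps\in[0,1)$ there is an
$\alpha>0$ such that the following holds for all large $n$. If
$\log^2 n\le n/p^{1-\eps}\le n^\alpha$, then the optimal number of rounds of a
randomized MPC algorithm with $p$ servers, partitioned input and space exponent
$\eps$ that computes $q$ on matching databases is exactly $R_\eps(q)$. The
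content and routing of messages are unrestricted in all rounds.
\end{theorem}

In this range of loads, the theorem improves the multi-round theorem
of~\cite{BKS13} in three ways. It removes the tuple-based restriction, it covers
all connected queries, and it closes the gap between the upper and lower bounds.
For example, the bound $\lceil\log_{k_\eps}\diam(q)\rceil$ holds for all
algorithms and all connected queries. For the five-cycle with $\eps=0$, where
the bounds of~\cite{BKS13} are two and three rounds, the answer is three when
$\log^2 n\le n/p\le n^{1/9}$.

We derive Theorem~\ref{th:rounds} from a tradeoff in which even the length of
the messages is unbounded.

\begin{theorem}
\label{th:tradeoff}
Fix a connected conjunctive query $q$ and $r\ge1$. Consider a randomized
$r$-round algorithm in which each of $p$ servers starts with at most $L$
predetermined rows of one relation, and may hear from at most $L$ servers per
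round. If $n$ is large and
\begin{equation}
\label{eq:hyp}
 p\le\left(\frac{n}{L^{r+1}\log^{10r+8}n}\right)^{\tau_r(q)},
\end{equation}
then on some matching database the algorithm computes $q$ with probability
$n^{-\Omega(\log n)}$.
\end{theorem}

A plan achieves load $O(L)$ with about $(n\log n/L)^{\tau_r(q)}$ servers. Hence,
for $\log^3 n\le L\le n^{o(1)}$, the optimal number of servers is
$n^{\tau_r(q)-o(1)}$.

Our theorems have two restrictions that the tuple-based bounds of~\cite{BKS13}
do not have. First, the input is partitioned among the servers, as in the
definition of the model. We do not cover the stronger variant in which one input
server holds an entire relation. Second, small load means many servers:
$p\ge n^{(1-\alpha)/(1-\eps)}$. For $\eps=0$ this is the familiar regime of
strongly sublinear local memory and linear total memory, while for $\eps>\alpha$
there are more servers than tuples. The bounds do apply to every algorithm that
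is meant to work for all $p$. The second restriction cannot simply be dropped,
since plans are not optimal when $p\log p\le\log n$
(Proposition~\ref{prop:few}).

\paragraph{Related work in circuit complexity}

The first half of our proof adapts ideas from bounded-depth circuits.
Simplifying a parallel computation round by round with random
restrictions~\cite{Has86} goes back to Beame and H{\aa}stad~\cite{BH89}.
Planting one copy of a pattern in a random input, and following the parts of the
copy on which each gate depends, is due to Rossman~\cite{Ros08}. Our
Lemma~\ref{lem:essential} is an MPC counterpart of the density condition in his
pathset framework~\cite{Ros18}. For products of $k$ permutation or
sub-permutation matrices, these methods give tradeoffs between size and
depth~\cite{BIP98,Ros24}. In particular, Rossman~\cite{Ros24} proves circuit
size $n^{\Omega(k^{1/2d})}$ at depth $d+1$, and $n^{\Omega(k^{1/d})}$ in the
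monotone case. Those bounds concern paths, and they lose at least a constant
factor in the exponent.

Finding the exact number of rounds leaves no room for such a loss. The obstacle
is that a message may depend jointly on several disconnected parts of an answer,
so that the algorithm is in effect routing a Cartesian product. The tuple-based
model excludes this by definition. Our main new ingredient is an exchange
argument (Lemma~\ref{lem:exchange}) which replaces these products by connected
subqueries with no loss in the exponent.

\section{Preliminaries}
\label{sec:prelim}

The query $q$, the number of rounds $r\ge1$ and the exponent $\eps$ are fixed,
and $n$ is sufficiently large. Hidden constants may depend on $q$, $r$ and
$\eps$. Logarithms are to base $2$.

\subsection{Massively Parallel Communication}

There are $p$ servers with unlimited computational power and shared random bits.
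The input has $O(n)$ tuples and $N=\Theta(n\log n)$ bits. Each server starts
with $O(1+n/p)$ tuples, and an algorithm must work for every such placement. In
each round, every server may send private messages to any servers. At the end,
every server outputs a set of tuples. A run with load bound $L$ \emph{succeeds}
if no server receives more than $L$ bits in a round and the union of the outputs
is the query answer. An algorithm \emph{computes} the query if it succeeds with
probability at least $2/3$ on every input. The model MPC($\eps$) has
$L=O(N/p^{1-\eps})$. As in~\cite{BKS13}, only the amount received is limited.

\subsection{Conjunctive Queries}

Let $q(x_1,\dots,x_k)=S_1(\bar x_1),\dots,S_\ell(\bar x_\ell)$ be a full
conjunctive query without self-joins, with variable set $V$. Each atom has at
least two variables, all distinct. A \emph{subquery} is a set $G$ of atoms, and
$\vars(G)$ is its set of variables. We also write $q$ for the set of all atoms.
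Connectivity, components and distances refer to the hypergraph with one edge per
atom. Connected subqueries are nonempty, and $q$ is connected. Subqueries are
\emph{separated} if no two of them share a variable. Our running examples are
the chain $L_k=S_1(x_0,x_1),\dots,S_k(x_{k-1},x_k)$ and, for $k\ge3$, the cycle
$C_k$ obtained by identifying $x_0$ with $x_k$.

In a \emph{matching database}, every relation has $n$ tuples and every column is
a permutation of $[n]$. \emph{Row $b$} of a relation is the tuple whose first
entry is $b$. On such a database, two distinct answers to a connected subquery
differ in every variable, so there are at most $n$ answers.

\paragraph{Vertex Covers and Query Plans}

For weights $w:V\to\mathbb R_{\ge0}$ and $T\subseteq V$, let
$w(T)=\sum_{x\in T}w(x)$. For a subquery $D$, let $w(D)=w(\vars(D))$. The
\emph{covering number} of a family $\mathcal D$ of connected subqueries is
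\[
 \tau^*(\mathcal D)=\min\{w(V): w\ge0,\ w(D)\ge1\text{ for all }D\in\mathcal D\}.
\]
The usual $\tau^*(q)$ is the covering number of the family of single atoms.

\begin{definition}
\label{def:tau}
For a connected subquery $Q$, let $\tau_0(Q)=1$ if $Q$ is a single atom, and
$\tau_0(Q)=\infty$ otherwise. For $r\ge1$, let
\[
 \tau_r(Q)=\min_{\mathcal D}\ \max\Big\{\tau^*(\mathcal D),\
 \max_{D\in\mathcal D}\tau_{r-1}(D)\Big\},
\]
where $\mathcal D$ ranges over the families of connected subqueries whose union
is $Q$.
\end{definition}

The members of $\mathcal D$ may overlap. They are the inputs of the top operator
of the plan. In the notation of~\cite{BKS13}, the inequality
$\tau_r(q)\le1/(1-\eps)$ corresponds to $q\in\Gamma^r_\eps$.

\subsection{Protocols}

We make the model of Theorem~\ref{th:tradeoff} precise. In a
\emph{$(p,L,r)$-protocol}, each server is assigned in advance one relation and
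at most $L$ row numbers, and it starts with those rows. Every row is assigned to
some server. The \emph{state} of a server consists of its initial rows and all
messages it has received, labeled by round and sender. Its messages, which may
have any length, and its final output, a subset of $[n]^V$, are arbitrary
functions of its name, its state and the shared random bits. A run succeeds if
no server hears from more than $L$ servers in any of the $r$ rounds and the
union of the outputs is $q(I)$.

A message costs at least one bit. Hence an MPC algorithm with load $L$, started
from such a placement, is a protocol.

\subsection{Input Distribution}
\label{sec:dist}

A \emph{table} assigns an arbitrary tuple over $[n]$, of the right arity, to
each row of each relation. In the \emph{identity database}, row $b$ of every
relation is $(b,\dots,b)$. Let $m=\lfloor n/k\rfloor$, and fix disjoint sets
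$A_x\subseteq[n]$ of size $m$, one for each $x\in V$.

Let $\ba\in\prod_x A_x$, and let $(b_1,\dots,b_d)$ be its projection on the
variables of $S_j$, in order. To \emph{plant $\ba$ on $S_j$}, we overwrite row
$b_1$ of $S_j$ with $(b_1,\dots,b_d)$. For $2\le i\le d$, we also overwrite row
$b_i$ with the tuple that has $b_1$ in position $i$ and $b_i$ elsewhere. If
these $d$ rows were as in the identity database, the operation swaps two entries
in each column other than the first, so a matching remains a matching. We write
$I[\ba,H]$ for the table obtained from $I$ by planting $\ba$ on every atom of
$H\subseteq q$. This changes only the relations in $H$, and it uses only the
coordinates of $\ba$ in $\vars(H)$.

Choose $Y_1,\dots,Y_m\in\prod_xA_x$ so that the maps $s\mapsto Y_s(x)$, for
$x\in V$, are independent uniform bijections $[m]\to A_x$. Choose independent
uniform subsets $H_1,\dots,H_m\subseteq q$. Our hard input is the matching
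database $B$ obtained from the identity by planting each $Y_s$ on $H_s$. Let
\[
 E=\{s:H_s=\emptyset\},\qquad U_x=\{Y_s(x):s\in E\},\qquad U=\prod_{x\in V}U_x .
\]
The \emph{background} $\mathcal B$ consists of all the sets $H_s$ and of the
tuples $Y_s$ with $s\notin E$. It determines $B$, $E$ and $U$. Given
$\mathcal B$, the maps $s\mapsto Y_s(x)$ restrict to independent uniform
bijections $E\to U_x$.

No row numbered by a value in some $U_x$ has been overwritten. So for every
$X\in U$ and $H\subseteq q$, the table $B[X,H]$ is a matching database, and
\begin{equation}
\label{eq:answer}
 X\in q(B[X,H])\iff H=q .
\end{equation}

\subsection{The Switching Lemma}

A \emph{$\rho$-random restriction} is a pair $(Z,z)$, where $Z$ contains each
element of $[m]$ independently with probability $\rho$, and $z\in\{0,1\}^m$ is
uniform and independent of $Z$. It leaves the bits in $Z$ free and fixes the
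others according to $z$. Applying independent random restrictions in succession
multiplies their parameters. The \emph{depth} of a function on $\{0,1\}^m$, with
any range, is the least depth of a decision tree that computes it.

\begin{lemma}
\label{lem:switch}
In each of the following cases, $F$ has depth at most $h$ under a $\rho$-random
restriction, except with probability $2^{-h}$.
\begin{itemize}
\item[(a)] $F$ is a DNF of width at most $d$, and $\rho=1/(10d)$.
\item[(b)] $F$ has depth at most $d$, and $\rho=1/(4d)$.
\end{itemize}
\end{lemma}

\begin{proof}
H{\aa}stad's switching lemma~\cite{Has86} (see~\cite[Section~4.4]{OD14}) states
that a DNF of width $d$ has depth at least $h$ under the restriction with
probability at most $(5\rho d)^h$. This gives (a). For (b), take a tree that
repeats no query along a path. If the restricted tree has a path with $h$ free
queries, then, over the free bits of $z$, the path of $z$ makes $h$ free queries
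with probability at least $2^{-h}$. Since $z$ is independent of $Z$, the latter
event has overall probability at most $\binom dh\rho^h\le4^{-h}$.
\end{proof}

\section{Multiple Communication Steps}
\label{sec:multi}

In this section we recall the upper bound, derive Theorem~\ref{th:rounds} from
Theorem~\ref{th:tradeoff}, and evaluate the bound on several classes of queries.
The proof of Theorem~\ref{th:tradeoff} is in Section~\ref{sec:proof}.

\subsection{An Algorithm for Multiple Rounds}

The algorithm is that of~\cite{BKS13}. We include its analysis to check that it
remains valid with many servers.

\begin{proposition}
\label{prop:upper}
If $1\le s\le n/\log^2n$ and $p\ge s^{\tau_r(q)}$, then $q$ can be computed on
matching databases in $r$ rounds with load $O(N/s)$ and failure probability
$n^{-\Omega(\log n)}$.
\end{proposition}

\begin{proof}
Execute an optimal plan, one level per round. For an operator with inputs
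$\mathcal D$, take an optimal cover $w$ and hash each variable $x$, with a fresh
random function, to one of $\lfloor s^{w(x)}\rfloor$ values. There are at most
$s^{\tau_r(q)}\le p$ vectors of hash values, and we give each its own server.
Send every answer to every $D\in\mathcal D$ to all servers consistent with its
hash values. Each answer to $\bigcup\mathcal D$ is then formed at exactly one
server.

The answers to $D$ differ in every variable, so they reach a given server
independently, each with probability at most $2^k/s$. Since $n/s\ge\log^2n$, a
Chernoff bound shows that the server receives $O(n/s)$ of them, except with
probability $n^{-\Omega(\log n)}$. There are $O(1)$ operators, and $n^{O(1)}$
servers are in use.
\end{proof}

\subsection{A Matching Lower Bound}

\begin{proof}[Proof of Theorem~\ref{th:rounds}]
Let $t=1/(1-\eps)$ and $R=R_\eps(q)$. Proposition~\ref{prop:upper} with
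$s=p^{1-\eps}$ gives an algorithm with $R$ rounds. If $R=1$, we are done.
Otherwise let $r=R-1$ and $\tau=\tau_r(q)>t$, and put
\begin{equation}
\label{eq:alpha}
 \alpha=\frac{1-t/\tau}{R}.
\end{equation}
Write $M=n/p^{1-\eps}$, so that $p=(n/M)^t\ge n^{1-\alpha}$. Spread each
relation, by row number, over its own group of $\lfloor p/\ell\rfloor$ servers.
An MPC($\eps$) algorithm with at most $r$ rounds is then a $(p,L,r)$-protocol
with $L=O(M\log n)$. Since $M\le n^\alpha$,
\[
 p\,(L^{R}/n)^{\tau}
 \le n^{t-\tau}M^{R\tau-t}\log^{O(1)}n
 \le n^{-\alpha t}\log^{O(1)}n .
\]
Thus~\eqref{eq:hyp} holds, and by Theorem~\ref{th:tradeoff} the algorithm does
not compute $q$.
\end{proof}

The number $R_\eps(q)$ can be found by solving finitely many linear programs. In
the following cases it has a closed form.

\begin{proposition}
\label{prop:values}
Let $t=1/(1-\eps)$, $k_\eps=2\lfloor t\rfloor$, $m_\eps=\lfloor 2t\rfloor$, and
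$r\ge1$.
\begin{itemize}
\item[(a)] If $\tau_r(q)\le t$, then $\diam(q)\le k_\eps^r$. For chains the
converse also holds.
\item[(b)] $\tau_r(C_k)\le t$ if and only if $k\le m_\eps k_\eps^{r-1}$.
\item[(c)] $\tau_r(q)=1$ if and only if there is a variable $x$ such that every
atom contains a variable at distance less than $2^{r-1}$ from $x$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $x$ be an endpoint of a diameter. Associate with a connected subquery
the smallest real interval containing the distances in $q$ from $x$ to its
variables. The interval of an atom has length at most $1$. The interval of the
output of an operator is the union of the intervals of its inputs. Inputs with
disjoint intervals are separated, so at most $\lfloor t\rfloor$ of these
intervals are pairwise disjoint. Hence $\lfloor t\rfloor$ points meet all of
them, and each level multiplies the maximum length by at most $k_\eps$. For the
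converse, split a chain recursively into at most $k_\eps$ consecutive pieces,
and use $\tau^*(L_{k_\eps})=\lfloor t\rfloor$.

(b) If $k\le m_\eps k_\eps^{r-1}$, cut the cycle into $\min(k,m_\eps)$ chains of
length at most $k_\eps^{r-1}$, and put weight $1/2$ on each cut variable.
Conversely, consider the top operator of a plan. If one input is the whole
cycle, use induction on $r$. Otherwise, by (a), the inputs are chains of length
at most $k_\eps^{r-1}$. Take a minimal subfamily that covers all atoms. No
variable lies in three of its chains, because the chains reaching farthest in
the two directions would cover another one. Summing the cover constraints shows
that the subfamily has at most $2t$ members.

(c) A family has covering number $1$ exactly when its members have a common
variable. This proves the case $r=1$. If $r\ge2$ and $\tau_r(q)=1$, let $x$ be
common to the inputs of the top operator. By induction, each input has a
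variable $y$ within distance $2^{r-2}-1$ of all its atoms. Then $y$ is within
distance $2^{r-2}$ of $x$, and the claim follows. Conversely, each atom ends a
sequence of at most $2^{r-1}$ atoms in which consecutive atoms share a variable
and the first contains $x$. Compute these sequences by $r-1$ levels of binary
joins, and then join them all on $x$.
\end{proof}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}\hline
query & rounds for $\eps=0$ & rounds for space exponent $\eps$\\ \hline
$L_k$, $k\ge2$ & $\lceil\log k\rceil$ & $\lceil\log_{k_\eps}k\rceil$\\ \hline
$C_k$, $k\ge3$ & $\lceil\log k\rceil$ &
 $1+\max\{0,\lceil\log_{k_\eps}(k/m_\eps)\rceil\}$\\ \hline
\end{tabular}
\caption{The exact number of rounds with arbitrary messages, in the range of
loads of Theorem~\ref{th:rounds}.}
\label{tab:rounds}
\end{table}

\begin{example}
Table~\ref{tab:rounds} lists the values for chains and cycles. Take $\eps=0$.
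By (a), $\tau_r(L_k)=\lceil k^{1/r}/2\rceil$, so~\eqref{eq:alpha} allows
$\alpha=1/(2\lceil\log k\rceil)$ for $L_k$. By (b), $\tau_2(C_5)=3/2$ and
$\tau_3(C_5)=1$, so $C_5$ needs three rounds, with $\alpha=1/9$.
\end{example}

\subsection{Large Loads}

With very few servers, Theorem~\ref{th:rounds} is false. Recall that
$R_0(L_6)=3$.

\begin{proposition}
\label{prop:few}
If $p\ge2$ and $p\log p\le\log n$, then a deterministic MPC($0$) algorithm
computes $L_6$ on matching databases in two rounds.
\end{proposition}

\begin{proof}
Name the servers by residues modulo $p$. In the first round, send the tuples of
$S_1,S_2$ to server $x_1\bmod p$, those of $S_3,S_4$ to server $x_3\bmod p$, and
those of $S_5,S_6$ to server $x_5\bmod p$. In the same round, each server
broadcasts the set of pairs $(x_2,\,x_3\bmod p)$ from its initial $S_3$-tuples,
and the set of pairs $(x_4,\,x_3\bmod p)$ from its initial $S_4$-tuples. These
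are sets of size $O(n/p)$ in a universe of size $np$, so each takes
$O((n/p)\log p)$ bits. The broadcasts add $O(n\log p)=O(N/p)$ to the load.

Every server can now find $x_3\bmod p$ from either $x_2$ or $x_4$. In the second
round, send all triples $(x_0,x_1,x_2)$ and $(x_4,x_5,x_6)$ to that server. It
receives $O(n/p)$ triples and joins them with its triples $(x_2,x_3,x_4)$.
\end{proof}

This algorithm is not tuple-based, since it routes answers to $S_1,S_2$ using
information about $S_3$.

\section{Proof of Theorem~\ref{th:tradeoff}}
\label{sec:proof}

The idea is to plant one more answer $X$ in $B$, and to follow the set of atoms
of $X$ on which each state depends. A server that reports $X$ must depend on all
of them. In Section~\ref{sec:sens} we show that a given server rarely depends on
$X$, and that each component of its set costs a further factor in probability.
In Sections~\ref{sec:exchange} and~\ref{sec:final} we turn these probabilities
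into fractional vertex covers, and so build a query plan from the protocol.

Fix a $(p,L,r)$-protocol that satisfies~\eqref{eq:hyp}, and put
\[
 \tau=\tau_r(q),\qquad h=\lceil\log^2n\rceil,\qquad
 \eta=\frac{L^{r+1}h^{5r+3}}{n},\qquad
 \theta=\frac{L^{r+1}\log^{10r+7}n}{n}.
\]
Then $\eta=O(\theta/\log n)$. By~\eqref{eq:hyp}, we have $L\le n$,
$p\le n^\tau$, and
\begin{equation}
\label{eq:small}
 \theta\le1/\log n,\qquad p\,\theta^\tau\le1/\log n .
\end{equation}
Every row is assigned to a server, so $pL\ge n$. Together with~\eqref{eq:hyp},
this forces $\tau>1$.

\subsection{Truncating the Protocol}

The protocol may overload a server on some inputs, and we need to control its
behavior on all of them. Give each server one of $L$ colors. In the
\emph{truncated run}, a server accepts, in each round and for each color, only
the messages of the $h$ lowest-numbered senders of that color. In a state for
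which the protocol prescribes nothing, the server sends and outputs nothing. The
truncated run is thus defined on every table $I$. Let $\st_{v,i}(I)$ be the
state of server $v$ after round $i$ of this run.

The truncated run on a matching database $I$ is \emph{clean} if no server
accepts $h$ messages of one color in one round, and the union of the outputs is
$q(I)$. In a clean run no message is dropped.

Suppose that the original run on $I$ succeeds, and choose the colors
independently and uniformly. The probability that some server has $h$ senders of
one color in some round is at most
\[
 rpL\binom Lh L^{-h}\le \frac{rpL}{h!}=n^{-\Omega(\log n)} .
\]
Otherwise the two runs coincide, and the truncated run is clean. It therefore
suffices to prove, for every fixed choice of random bits and colors, that
\begin{equation}
\label{eq:goal}
 \P(\text{the truncated run on $B$ is clean})=n^{-\Omega(\log n)} .
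\end{equation}
Averaging then gives the database required by the theorem. We fix the random
bits and colors from now on.

\subsection{Bounding the Sensitivity of Each Server}
\label{sec:sens}

The \emph{test functions} are the following $n^{O(1)}$ functions of a matching
database $I$: the indicator that the run on $I$ is clean, and the functions
$I\mapsto\st_{v,i}(I[\ba,W])$, for all servers $v$, all $0\le i\le r$, all
$\ba\in\prod_xA_x$ and all $W\subseteq q$.

\begin{lemma}
\label{lem:restrict}
Let $\rho=(4L)^{-1}(40Lh^5)^{-r}(200h^2)^{-1}$. Let $I(y)$, for
$y\in\{0,1\}^m$, be matching databases in which each row depends on at most one
bit of $y$. Under a $\rho$-random restriction, the function $y\mapsto F(I(y))$
has depth at most $h$ for every test function $F$, except with probability
$\beta=n^{O(1)}2^{-h}$.
\end{lemma}

\begin{proof}
We apply the restriction in stages, and use Lemma~\ref{lem:switch} on $n^{O(1)}$
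functions at each stage. Each row of $I(y)[\ba,W]$ also depends on at most one
bit. So we can treat the runs for all pairs $(\ba,W)$ simultaneously, and we
describe one of them.

The initial states have depth at most $L$. A stage with parameter $1/(4L)$
reduces their depth to at most $h$.

Suppose that all states after round $i-1$ have depth at most $h$. For servers
$u,v$, a color $g$ and $j\le h$, consider the predicate ``at least $j$ servers
of color $g$ and number at most $u$ send to $v$ in round $i$''. It is a DNF of
width at most $h^2$. After a stage with parameter $1/(10h^2)$, all these
predicates have depth at most $h$. We can now find the senders accepted by $v$
with $Lh$ binary searches. We then evaluate the previous states of these senders
and of $v$. This computes the new state of $v$ in depth at most
\[
 Lh\,\lceil\log(p+1)\rceil\,h+(Lh+1)h\le Lh^3 .
\]
A stage with parameter $1/(4Lh^3)$ reduces the depth to at most $h$ again.

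It remains to treat the indicator of a clean run. For each $\ba\in[n]^V$, the
predicate ``some server outputs $\ba$'' is a DNF of width $h$. It has depth at
most $h$ after a stage with parameter $1/(10h)$. The predicate $\ba\in q(I(y))$
depends on at most $\ell$ bits. The run is not clean exactly when these two
predicates disagree for some $\ba$, or some final state contains $h$ messages of
one color from one round. This is a DNF of width $h+\ell\le2h$, and a last stage
with parameter $1/(20h)$ completes the proof.
\end{proof}

Let $K_1,\dots,K_c$ be nonempty separated subqueries, with $c\ge1$, and write
$K_J=\bigcup_{j\in J}K_j$. Say that $X\in U$ \emph{triggers}
$(F;K_1,\dots,K_c)$ if
\[
 F(B[X,K_{[c]}])\ne F(B),\qquad\text{and}\qquad
 F(B[X,K_J])=F(B)\ \text{ for all }J\subsetneq[c].
\]
Given the background, this event depends only on the coordinates of $X$ in
$\vars(K_{[c]})$. In what follows, $\P_X$ refers to a uniform $X\in U$.

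\begin{lemma}
\label{lem:stable}
There is a constant $c_0$ such that, with probability $1-n^{-\Omega(\log n)}$,
the background is \emph{stable} in the following sense: $U\neq\emptyset$, and
for every test function $F$ and all nonempty separated $K_1,\dots,K_c$,
\[
 \P_X\big(X\text{ triggers }(F;K_1,\dots,K_c)\big)\le(c_0\eta)^c .
\]
\end{lemma}

\begin{proof}
We generate $B$ as a random point of a cube of databases. Choose the $Y_s$ as in
Section~\ref{sec:dist}, independent uniform sets $H_s^0,H_s^1\subseteq q$, and an
independent $\rho$-random restriction $(Z,z)$. Let $I(y)$ be the identity
database with each $Y_s$ planted on $H_s^{y_s}$. Put $H_s=H_s^{z_s}$ and
$H_s'=H_s^{1-z_s}$, so that $B=I(z)$. The sets $H_s'$ are uniform, and are
independent of each other and of $(Y_s,H_s)_{s\in[m]}$ and $Z$.

Each row of $I(y)$ depends on at most one bit. Let $\mathsf{Bad}$ be the event
that the conclusion of Lemma~\ref{lem:restrict} fails. By Markov's inequality
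and a Chernoff bound, with probability $1-n^{-\Omega(\log n)}$ the background
satisfies
\[
 \P(\mathsf{Bad}\mid\mathcal B)\le\sqrt\beta
 \qquad\text{and}\qquad |E|\ge2^{-\ell-1}m .
\]
Fix such a background. Fix $F,K_1,\dots,K_c$, and let $\gamma$ be the
probability to be bounded. Note that $c\le k$.

Call a set of bits a \emph{minimal block} if flipping it in $z$ changes
$F(I(z))$, while flipping any proper subset does not. Let $T$ count the
sequences $(s_1,\dots,s_c)$ of distinct elements of $E\cap Z$ that form a minimal
block and satisfy $H'_{s_j}=K_j$ for all $j$. If $s_j\in E$ and $H'_{s_j}=K_j$,
then flipping bit $s_j$ plants $Y_{s_j}$ on $K_j$. Since the $K_j$ are
separated, the values $Y_{s_j}(x)$, for $j\in[c]$ and $x\in\vars(K_j)$, are
independent and uniform in their sets $U_x$. Therefore
\[
 \E[T\mid\mathcal B]=|E|(|E|-1)\cdots(|E|-c+1)\,(\rho2^{-\ell})^c\,\gamma .
\]

Suppose that $\mathsf{Bad}$ does not occur, and take a tree of depth at most $h$
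for the restricted function. If $J'$ is a proper subset of a minimal block
$J\subseteq Z$, then the function takes different values at $z$ with $J'$
flipped and at $z$ with $J$ flipped. So the path of the former input queries a
bit of $J\setminus J'$. We can thus build every minimal block inside $Z$ one
element at a time, with at most $h$ choices per step. A block gives at most one
sequence, because the $K_j$ are distinct. Hence $T\le h^c$.

Since always $T\le m^c$, we get
$\E[T\mid\mathcal B]\le h^c+m^c\sqrt\beta\le2h^c$. It follows that
$\gamma^{1/c}=O(h/(\rho m))=O(\eta)$.
\end{proof}

A function $g$ on the subsets of $G$ \emph{depends on} an atom $S\in G$ if
$g(H)\ne g(H\cup\{S\})$ for some $H\subseteq G$. Given $X$, call $G$
\emph{essential for $(v,i)$} if the function $H\mapsto\st_{v,i}(B[X,H])$ on the
subsets of $G$ depends on every atom of $G$. Given the background, this event is
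determined by the coordinates of $X$ in $\vars(G)$.

\begin{lemma}
\label{lem:essential}
Let the background be stable, and let $Q$ be a union of $c$ components of a
subquery $G$. Conditioned on any values of $X$ outside $\vars(Q)$, the
probability that $G$ is essential for $(v,i)$ is at most $\theta^c$.
\end{lemma}

\begin{proof}
The case $c=0$ is trivial. Since $\eta=O(\theta/\log n)$, it suffices to prove
the bound $O(\eta^c)$, which we do by induction on $c$. Write
$g(H)=\st_{v,i}(B[X,H])$.

If $G$ is essential and $c\ge1$, then $g$ depends on an atom of $Q$. Hence
$g(W\cup K)\ne g(W)$ for some $W\subseteq G\setminus Q$ and $K\subseteq Q$.
Choose $K$ minimal for this $W$, and let $K_1,\dots,K_b$ be its nonempty
intersections with the components of $Q$. Then $b\ge1$, and $X$ triggers
$(F;K_1,\dots,K_b)$ for $F(I)=\st_{v,i}(I[X,W])$. This $F$ is a fixed test
function, because the coordinates of $X$ in $\vars(W)$ are fixed.

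There are $O(1)$ choices of $(W,K)$. For each, the triggering event has
probability $O(\eta^b)$, and it is determined by the coordinates in the $b$
components that meet $K$. Condition on these coordinates too. By induction,
applied to the other $c-b$ components, $G$ is essential with probability
$O(\eta^{c-b})$. Multiplying the two bounds and summing over $(W,K)$ gives
$O(\eta^c)$.
\end{proof}

\subsection{Removing Cartesian Products}
\label{sec:exchange}

If all essential sets were connected, Lemma~\ref{lem:essential} and an
inequality of H\"older type would give a fractional vertex cover, as in the
one-round bound of~\cite{BKS13}. But they need not be connected.

\begin{example}
With $n^2$ servers, one round suffices to form all pairs of tuples from two
separated atoms. In the next round, each pair can be sent to a server chosen by
hashing the whole pair. The load stays small. Yet the destination is not
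described by shares of individual variables, and neither tuple alone determines
any part of it.
\end{example}

The next lemma handles such routings. A function $f:2^V\to\mathbb R$ is
\emph{supermodular} if $f(T\cup T')+f(T\cap T')\ge f(T)+f(T')$ for all $T,T'$.
For separated connected subqueries $Q_1,\dots,Q_d$, write
$P_J=\bigcup_{j\in J}\vars(Q_j)$ and $P=P_{[d]}$. Say that $f$ \emph{supports}
the list $Q_1,\dots,Q_d$ if
\begin{equation}
\label{eq:support}
 f(P)-f(P\setminus P_J)\ge|J|\qquad\text{for all }J\subseteq[d].
\end{equation}
The lemma finds a single weighting under which each member of each supported
list can be enlarged to a connected subquery of weight at least $1$. The other
members of the list pay for the enlargement.

\begin{lemma}
\label{lem:exchange}
Let $f$ be nonnegative and supermodular, with $f(\emptyset)=0$. Let $\cost$ be a
nonnegative real function on connected subqueries, such that
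$\cost(D\cup D')\le\cost(D)+\cost(D')$ whenever $D$ and $D'$ share a variable.
Then there are weights $w^*\ge0$ with $w^*(V)=f(V)$ and the following property.
For every list $Q_1,\dots,Q_d$ supported by $f$ and every $j\in[d]$, there is a
connected subquery $D\supseteq Q_j$ with
\[
 w^*(D)\ge1\qquad\text{and}\qquad \cost(D)\le\cost(Q_1)+\dots+\cost(Q_d).
\]
\end{lemma}

We use the core of $f$ and its lattice of tight sets, which are
classical~\cite{Edm70,Sha71}. Lexicographically optimal points of such
polytopes, for a different objective, were studied by Fujishige~\cite{Fuj80}.

\begin{proof}
Throughout the proof, $D$ denotes a connected subquery.

\emph{1. Choosing the weights.} The core of $f$ is
\[
 \mathcal W=\{w\in\mathbb R^V: w(V)=f(V),\ w(T)\ge f(T)\text{ for all }T\subseteq V\}.
\]
Its members are nonnegative, so it is compact. It is nonempty: by
supermodularity, it contains the vector
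$w(x_i)=f(\{x_1,\dots,x_i\})-f(\{x_1,\dots,x_{i-1}\})$.

Define the \emph{excess} $e_D(w)=\max\{0,w(D)-1\}$. Order the connected
subqueries by nondecreasing cost, and let $w^*\in\mathcal W$ minimize the vector
of excesses lexicographically. Then, for every $w\in\mathcal W$ and every
$\sigma$:
\begin{itemize}
\item[$(*)$] If $e_D(w)\le e_D(w^*)$ for all $D$ of cost at most $\sigma$, then
equality holds for all these $D$.
\end{itemize}

\emph{2. Moving weight.} Fix a supported list $Q_1,\dots,Q_d$. Suppose that
$w\in\mathcal W$ and $w(P_J)<|J|$. We claim that there are $x\in P\setminus P_J$
and $y\in P_J$ such that moving any sufficiently small amount of weight from $x$
to $y$ keeps $w$ in $\mathcal W$.

Call $T$ \emph{tight} if $w(T)=f(T)$. The empty set is tight, and by
supermodularity the tight sets are closed under union and intersection. The move
from $x$ to $y$ is possible unless some tight set $T_{xy}$ contains $x$ but not
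$y$. If no move is possible, then
$T=\bigcup_{x\in P\setminus P_J}\bigcap_{y\in P_J}T_{xy}$ is tight, and
$T\cap P=P\setminus P_J$. (If $P_J=P$, then $T=\emptyset$.) But then
\[
 w(P_J)=w(T\cup P)-w(T)\ge f(T\cup P)-f(T)\ge f(P)-f(P\setminus P_J)\ge|J|,
\]
a contradiction. This proves the claim.

\emph{3. Spreading a deficit.} Suppose that the conclusion of the lemma fails
for a member of the list, say $Q_1$. For $J\subseteq[d]$, put
$\sigma_J=\sum_{j\notin J}\cost(Q_j)$. Call a pair $(J,w)$, with
$\emptyset\neq J\subseteq[d]$ and $w\in\mathcal W$, \emph{deficient} if:
\begin{itemize}
\item[(i)] $w(Q_j)<1$ for all $j\in J$;
\item[(ii)] $w(D)<1$ for all $D$ of cost at most $\sigma_J$ that have a variable
in $P_J$;
\item[(iii)] $e_D(w)\le e_D(w^*)$ for all $D$ of cost at most $\sigma_J$.
\end{itemize}
The pair $(\{1\},w^*)$ is deficient. Indeed, if (i) failed then $Q_1$ itself
would satisfy the conclusion, and if (ii) failed for $D$ then $D\cup Q_1$ would.

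Take a deficient pair $(J,w)$ with $J$ as large as possible. By (i),
$w(P_J)<|J|$. Step 2 gives $y\in P_J$ and $x\in\vars(Q_b)$ for some $b\notin J$.
Obtain $w'\in\mathcal W$ by moving weight $\delta>0$ from $x$ to $y$, with
$\delta$ small enough to preserve the strict inequalities in (i) and (ii). Only
subqueries containing $y$ gain weight. Those of cost at most $\sigma_J$ still
have excess $0$, by (ii). So $(J,w')$ is deficient as well.

Next we show that
\begin{equation}
\label{eq:poor}
 w'(D)<1\quad\text{for all $D$ of cost at most $\sigma_J$ with }x\in\vars(D).
\end{equation}
If $y\in\vars(D)$, this is (ii). Otherwise $w'(D)=w(D)-\delta$. If $w'(D)\ge1$,
then $e_D(w')<e_D(w)\le e_D(w^*)$. Together with (iii) for $w'$, this
contradicts~$(*)$.

Finally, let $J'=J\cup\{b\}$, so that $\sigma_{J'}=\sigma_J-\cost(Q_b)\ge0$.
Applying~\eqref{eq:poor} to $Q_b$ gives $w'(Q_b)<1$. If $D$ has cost at most
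$\sigma_{J'}$ and shares a variable with $Q_b$, then $D\cup Q_b$ has cost at
most $\sigma_J$. So~\eqref{eq:poor} gives $w'(D)\le w'(D\cup Q_b)<1$. The
remaining conditions for $(J',w')$ are inherited from $(J,w')$. Thus $(J',w')$
is deficient, which contradicts the choice of $J$.
\end{proof}

\subsection{From a Protocol to a Query Plan}
\label{sec:final}

We apply Lemma~\ref{lem:exchange} with one cost function per round. For a
connected subquery $Q$ with $|Q|$ atoms, let $\cost_0(Q)=|Q|\,\tau/2$. For
$i\ge1$, let $\cost_i(Q)$ be the minimum of $\tau^*(\mathcal D)$ over the
families $\mathcal D$ of connected subqueries that have union $Q$ and satisfy
$\tau_{i-1}(D)<\tau$ for all $D\in\mathcal D$. The family of single atoms
qualifies because $\tau>1$, so the cost is finite. Each $\cost_i$ is subadditive
as Lemma~\ref{lem:exchange} requires: for $i\ge1$, take the union of two families
and add their covers. By Definition~\ref{def:tau}, for all $i\ge0$,
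\begin{equation}
\label{eq:cost}
 \cost_i(Q)<\tau\iff\tau_i(Q)<\tau .
\end{equation}

Call a subquery $G$ \emph{$i$-cheap} if it is contained in a union of separated
connected subqueries $Q_1,\dots,Q_d$, with $d\ge0$, such that
$\sum_j\cost_i(Q_j)<\tau$. Subsets of $i$-cheap subqueries are $i$-cheap. Since
$q$ is connected and $\tau_r(q)=\tau$, the query $q$ is not $r$-cheap.

\begin{lemma}
\label{lem:step}
Let the background be stable, let $v$ be a server, and let $1\le i\le r$. Let
$\mathcal G$ be a family of $(i-1)$-cheap subqueries such that
\[
 \P_X\big(\text{every $G\in\mathcal G$ is essential for $(v,i)$}\big)>\theta^\tau .
\]
Then $\bigcup\mathcal G$ is $i$-cheap.
\end{lemma}

\begin{proof}
Let $\widetilde X$ be uniform on the set of those $X\in U$ for which every
$G\in\mathcal G$ is essential. Writing $\Ent$ for Shannon entropy, define
\[
 f(T)=\frac{\sum_{x\in T}\log|U_x|-\Ent(\widetilde X_T)}{\log(1/\theta)}
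 \qquad(T\subseteq V).
\]
Then $f\ge0$ and $f(\emptyset)=0$. Entropy is submodular, so $f$ is
supermodular. The hypothesis says that $f(V)<\tau$.

For each nonempty $G\in\mathcal G$, take a list $Q_1,\dots,Q_d$ witnessing that
$G$ is $(i-1)$-cheap, and discard the members that contain no atom of $G$. We
claim that $f$ supports this list. Each component of $G$ lies in one $Q_j$, so
$G\cap\bigcup_{j\in J}Q_j$ is a union of at least $|J|$ components of $G$.
Whether $G$ is essential is determined by the coordinates in $P$. By
Lemma~\ref{lem:essential}, for any values of the coordinates in $P\setminus P_J$,
at most a $\theta^{|J|}$ fraction of $\prod_{x\in P_J}U_x$ makes $G$ essential.
Hence
\[
 \Ent(\widetilde X_{P_J}\mid\widetilde X_{P\setminus P_J})
 \le\sum_{x\in P_J}\log|U_x|-|J|\log(1/\theta),
\]
which is~\eqref{eq:support}.

Apply Lemma~\ref{lem:exchange} to $f$ and $\cost_{i-1}$. We obtain weights $w^*$
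with $w^*(V)<\tau$, and a family $\mathcal D$ of connected subqueries with
$\bigcup\mathcal D\supseteq\bigcup\mathcal G$. Each $D\in\mathcal D$ has
$w^*(D)\ge1$ and $\cost_{i-1}(D)<\tau$, and therefore $\tau_{i-1}(D)<\tau$
by~\eqref{eq:cost}.

Each component $Q$ of $\bigcup\mathcal D$ is the union of the members of
$\mathcal D$ that it contains. The restriction of $w^*$ to $\vars(Q)$ covers
these members, so $\cost_i(Q)\le w^*(Q)$. The components are separated, so their
costs sum to at most $w^*(V)<\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tradeoff}]
We show that if the background is stable, then the truncated run on $B$ is not
clean. With Lemma~\ref{lem:stable}, this proves~\eqref{eq:goal}.

Suppose that the background is stable and the run on $B$ is clean. We claim that
some $X\in U$ has the following two properties.
\begin{itemize}
\item[(A)] The run on $B[X,H]$ is clean for every $H\subseteq q$.
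\item[(B)] For all $v$, all $1\le i\le r$, and every family $\mathcal G$ of
subqueries that are essential for $(v,i)$ at this $X$, the probability that they
are all essential for $(v,i)$ at a uniform point of $U$ exceeds $\theta^\tau$.
\end{itemize}
Choose $X$ uniformly. If (A) fails for $H$, then $H\ne\emptyset$ and $X$
triggers $(F;H)$, where $F$ is the indicator of a clean run. So (A) fails with
probability $O(\eta)$. By a union bound over $v$, $i$ and $\mathcal G$, property
(B) fails with probability at most $2^{2^\ell}rp\,\theta^\tau$. Both bounds are
$o(1)$ by~\eqref{eq:small}, which proves the claim. Fix such an $X$.

Let $\Lambda(v,i)$ be the set of atoms on which the function
$H\mapsto\st_{v,i}(B[X,H])$, for $H\subseteq q$, depends. We prove by induction
on $i$ that $\Lambda(v,i)$ is $i$-cheap for every $v$. A server starts with rows
of one relation, so $\Lambda(v,0)$ has at most one atom and is $0$-cheap.

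Let $i\ge1$. By (A), no message is dropped on any of the databases $B[X,H]$. On
these databases, the state of $v$ after round $i$ is therefore equivalent to a
vector with $p+1$ entries: its previous state and, for each server $u$, the
message from $u$ in round $i$ or a symbol for silence. Regard an entry as a
function $g$ of $H$, and let $G$ be the set of atoms on which $g$ depends. The
entry is determined by the state of a single server $u$ after round $i-1$. So
$G\subseteq\Lambda(u,i-1)$, and $G$ is $(i-1)$-cheap. Moreover,
$g(H)=g(H\cap G)$ for all $H$, so $g$ depends on every atom of $G$ already on
the subsets of $G$. The state of $v$ determines $g$, and hence $G$ is essential
for $(v,i)$.

The set $\Lambda(v,i)$ is the union of these $p+1$ sets $G$. By (B) and
Lemma~\ref{lem:step}, it is $i$-cheap. This completes the induction.

By (A) and~\eqref{eq:answer}, some server $v$ outputs $X$ on $B[X,q]$, and it
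does not output $X$ on $B[X,q\setminus\{S\}]$ for any atom $S$. Thus
$\Lambda(v,r)=q$, and $q$ is $r$-cheap. This is a contradiction.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For partitioned matching databases and loads up to a small power of $n$, we have
shown that plans of HyperCube joins use the optimal number of rounds among all
MPC algorithms. This holds for every connected query and every space exponent
below $1$. When $p\log p\le\log n$, other algorithms can be faster. It remains
open where between these two ranges plans become optimal. Our argument limits
only the number of senders per round, so it cannot reach loads for which
$L^{r+1}$ exceeds the number of input tuples: with long messages, one server can
collect $L^{r+1}$ rows in $r$ rounds. It is also open whether
Theorem~\ref{th:rounds} holds when each relation starts on a single input
server.

\begin{thebibliography}{99}

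\bibitem{AU10}
F.~N. Afrati and J.~D. Ullman.
\newblock Optimizing joins in a map-reduce environment.
\newblock In {\em EDBT}, 2010.

\bibitem{BH89}
P.~Beame and J.~H{\aa}stad.
\newblock Optimal bounds for decision problems on the CRCW PRAM.
\newblock {\em JACM}, 36(3), 1989.

\bibitem{BIP98}
P.~Beame, R.~Impagliazzo, and T.~Pitassi.
\newblock Improved depth lower bounds for small distance connectivity.
\newblock {\em Computational Complexity}, 7, 1998.

\bibitem{BKS13}
P.~Beame, P.~Koutris, and D.~Suciu.
\newblock Communication steps for parallel query processing.
\newblock In {\em PODS}, 2013. arXiv:1306.5972.

\bibitem{BKS16}
P.~Beame, P.~Koutris, and D.~Suciu.
\newblock Communication cost in parallel query processing.
\newblock arXiv:1602.06236, 2016.

\bibitem{CMT20}
M.~Charikar, W.~Ma, and L.-Y. Tan.
\newblock New lower bounds for massively parallel computation from query
complexity.
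\newblock arXiv:2001.01146, 2020.

\bibitem{Edm70}
J.~Edmonds.
\newblock Submodular functions, matroids, and certain polyhedra.
\newblock In {\em Combinatorial Structures and Their Applications}. Gordon and
Breach, 1970.

\bibitem{FFK26}
S.~Frisk, A.~Fan, and P.~Koutris.
\newblock $\kappa$-Join: Combining vertex covers for parallel joins.
\newblock arXiv:2603.10177, 2026.

\bibitem{Fuj80}
S.~Fujishige.
\newblock Lexicographically optimal base of a polymatroid with respect to a
weight vector.
\newblock {\em Mathematics of Operations Research}, 5(2), 1980.

\bibitem{GKU19}
M.~Ghaffari, F.~Kuhn, and J.~Uitto.
\newblock Conditional hardness results for massively parallel computation from
distributed lower bounds.
\newblock In {\em FOCS}, 2019.

\bibitem{Has86}
J.~H{\aa}stad.
\newblock Almost optimal lower bounds for small depth circuits.
\newblock In {\em STOC}, 1986.

\bibitem{Hu21}
X.~Hu.
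\newblock Cover or pack: New upper and lower bounds for massively parallel
joins.
\newblock In {\em PODS}, 2021.

\bibitem{KBS16}
P.~Koutris, P.~Beame, and D.~Suciu.
\newblock Worst-case optimal algorithms for parallel query processing.
\newblock In {\em ICDT}, 2016. arXiv:1604.01848.

\bibitem{OD14}
R.~O'Donnell.
\newblock {\em Analysis of Boolean Functions}.
\newblock Cambridge University Press, 2014.

\bibitem{Ros08}
B.~Rossman.
\newblock On the constant-depth complexity of $k$-clique.
\newblock In {\em STOC}, 2008.

\bibitem{Ros18}
B.~Rossman.
\newblock Formulas versus circuits for small distance connectivity.
\newblock {\em SIAM J. Comput.}, 47(5), 2018.

\bibitem{Ros24}
B.~Rossman.
\newblock Formula size-depth tradeoffs for iterated sub-permutation matrix
multiplication.
\newblock In {\em STOC}, 2024. arXiv:2406.16015.

\bibitem{RVW18}
T.~Roughgarden, S.~Vassilvitskii, and J.~R. Wang.
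\newblock Shuffles and circuits (on lower bounds for modern parallel
computation).
\newblock {\em JACM}, 65(6), 2018.

\bibitem{Sha71}
L.~S. Shapley.
\newblock Cores of convex games.
\newblock {\em International Journal of Game Theory}, 1, 1971.

\end{thebibliography}

\end{document}
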